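# The Price of Optimism in Online Convex Optimization with Known Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained online convex optimization with predicted losses, when each constraint is available before the learner acts but is accessed only through first-order queries. Lekeufack and Jordan (2024) conjectured that regret $O(1+\sqrt{\mathcal E_T})$, where $\mathcal E_T$ is the cumulative prediction error, can then be combined with $O(\log T)$ cumulative constraint violation. We determine the optimal violation up to universal constants, as a function of the regret level, the query budget and the Hölder exponent $\nu$ of the constraint gradients. At optimistic regret and $k$ queries per round, it is
$$\Theta\big(k^{-(1+3\nu)/2}\,T^{(1-\nu)/2}\,(\log T)^{(1+\nu)/2}\big).$$
The conjecture therefore holds for smooth constraints, where its logarithm is necessary, and fails for every $\nu<1$. For one fixed smooth constraint, the logarithm is caused by optimism itself: regret $O(\sqrt E)$ costs violation $\Theta(\log(eT/E))$, which is constant at $E=T$. We also obtain the optimal rates for dynamic regret.

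## 1 Introduction

In Online Convex Optimization (OCO), a learner repeatedly picks a point $x_t$ in a simple convex set and pays a convex loss $f_t(x_t)$. In Constrained OCO (COCO), each round also carries a convex constraint $g_t(x)\le0$. The learner is judged by its regret against feasible comparators and by its cumulative constraint violation (CCV), $\sum_t g_t^+(x_t)$.

Lekeufack and Jordan (2024) gave a projection-based COCO algorithm whose guarantees improve with the quality of predictions. It requires the predicted gradient of $g_t^+$ to be Lipschitz. Since $g_t^+$ usually has a kink, a learner that knows its constraint cannot use it as a prediction, and the worst-case guarantee remains $O(\sqrt T\log T)$. They avoid this obstacle in the experts setting. They conjecture that a modified algorithm attains $O(\log T)$ violation whenever the constraints are fixed or perfectly known.

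This is a question about computation. A learner that can project onto $\{g_t\le0\}$ never violates the constraint, but that projection is the convex program their algorithm is designed to avoid. We therefore count evaluations of the constraint and its gradient.

Our main result is the following: *in this model, we find the optimal trade-off between regret, violation and queries, including its logarithmic factors.* In detail:

1. We prove a lower bound for randomized learners that may distribute their queries freely over time. It holds with linear losses, exact predictions and a known feasible point.
2. We match it with deterministic algorithms that need neither Slater's condition nor the smoothness parameters of the constraints. Each query is followed by one projection onto the simple set intersected with a half-space.
3. We settle the conjecture. With one query per round, the optimal violation is $\Theta(\log T)$ for smooth constraints and polynomial in $T$ for every weaker Hölder class.
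4. We separate the two cases of the conjecture. A fixed smooth constraint allows $O(1)$ violation at regret $O(\sqrt T)$, although every optimistic learner pays $\Omega(\log T)$. Known but changing constraints cost $\Theta(\log T)$ at both regret levels.
5. For dynamic regret and smooth constraints, we show that the violation must grow at least linearly in the path length.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the lower bound and Section 5 the algorithms. Sections 6 and 7 derive the consequences for static and dynamic regret.

| Reference | Access per round | Constraints | Regret | Violation |
|---|---|---|---|---|
| Guo et al. (2022) | Convex program | Fixed | $O(\sqrt T)$ | $O(1)$ |
| Sinha and Vaze (2024) | One query | Adversarial | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
| Hutchinson and Alizadeh (2025) | One query | Fixed, known Slater point | $O(\sqrt T)$ | $0$ |
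| Lekeufack and Jordan (2024) | $O(1)$ queries | Known, $\nabla g_t^+$ Lipschitz | $O(1+\sqrt{\mathcal E_T})$ | $O(\log T)$ |
| **This paper** | One query | Known or fixed, smooth | $O(1+\sqrt{\mathcal E_T})$ | $\Theta(\log T)$ |
| | One query | Known or fixed, $\nu$-Hölder | $O(1+\sqrt{\mathcal E_T})$ | $\Theta(T^{\frac{1-\nu}2}\log^{\frac{1+\nu}2}T)$ |
| | One query | Fixed, smooth | $O(\sqrt E)$ | $\Theta(\log(eT/E))$ |
| | One query | Fixed, smooth | **(D)** $O(\sqrt{\omega E})$ | $\Theta(\omega\log(eT/E))$ |

*Table 1: Dimension-free guarantees. $E$ is a known upper bound on $\mathcal E_T$. **(D)** marks dynamic regret with path length $\omega-1$, where $\omega\le E$. Every $\Theta$ includes a lower bound for all learners.*

## 2 Related Work

**Constrained OCO.** Long-term constraints were studied by Mahdavi et al. (2012) as a way to avoid costly projections. For a fixed constraint, Guo et al. (2022) obtain constant violation by solving a convex program in each round. Without Slater's condition, the dimension-free first-order guarantee at regret $O(\sqrt T)$ is $O(\sqrt T\log T)$ (Sinha and Vaze, 2024; see also Yu et al., 2026). Projection onto a linearized constraint goes back to Polyak (1969), and is used online by Kolev et al. (2023) and Hutchinson and Alizadeh (2025). Zhang (2026) keeps the squared length of this projection as a negative term in the regret. We exploit a similar negative term through a form of the exponential weighting of Sinha and Vaze.

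**Optimistic COCO.** Optimistic regret bounds originate with Chiang et al. (2012) and Rakhlin and Sridharan (2013). Qiu et al. (2023) extend them to fixed constraints under Slater's condition. The closest work is Lekeufack and Jordan (2024), which Abdullah et al. (2026) extend to problems with memory.

**Lower bounds in online learning.** The lower bound of Sinha and Vaze (2024) concerns constraints revealed after the action. That of Balasundaram et al. (2026) concerns one particular algorithm. Neither restricts a general learner that has $g_t$ in advance. Aggarwal (2026) gives oracle–regret trade-offs for projection-free learners that must stay feasible.

**Oracle complexity.** The exponent $(1+3\nu)/2$ is the classical offline one. Our hard instances are built from the chains of Nemirovski and Yudin (1983), the local smoothing of Guzmán and Nemirovski (2015), and randomization as in Diakonikolas and Guzmán (2020). Ouyang and Xu (2021) prove offline lower bounds with constraints. The new step is to tie the chains to directions announced by the loss predictions, so that a single function stays hard at logarithmically many scales of regret. Our inner routine combines the acceleration of Auslender and Teboulle (2006) with the cuts and sliding of Lan (2015, 2016).

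## 3 Preliminaries

### 3.1 Problem setup and notation

Let $\mathcal X_0\subset\mathbb R^d$ be the action set. Norms and projections $\Pi$ are Euclidean. Round $t$ proceeds as follows:

1. The learner receives a prediction $\nabla\hat f_t$ of the field $\nabla f_t$.
2. It may query points $y\in\mathcal X_0$ one after another, receiving $g_t(y)$ and $\nabla g_t(y)$.
3. It plays $x_t\in\mathcal X_0$ and observes $f_t$, $g_t(x_t)$ and $\nabla g_t(x_t)$.

In the **fixed** setting, all $g_t$ equal one function $g$. In the **known** setting, they are arbitrary, and $g_t$ may also be disclosed in full after round $t$. For an integer $k\ge1$, a *$k$-query learner* never makes more than $kT$ queries in total. Its other computation is unrestricted.

A sequence $u_1,\dots,u_T\in\mathcal X_0$ is *admissible* if $g_t(u_t)\le0$ for all $t$ and $\sum_t\|u_{t+1}-u_t\|\le P$. The bound $P$ is given to the learner, and $P=0$ corresponds to static regret. Define
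$$\mathrm{Regret}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad \mathrm{CCV}_T=\sum_{t=1}^T g_t^+(x_t),$$
$$\varepsilon_t=\|\nabla f_t(x_t)-\nabla\hat f_t(x_t)\|^2,\qquad \mathcal E_T=\sum_{t=1}^T\varepsilon_t .$$
Regret guarantees are required against every admissible sequence. We write $A\lesssim B$ when $A\le CB$ for a universal constant $C$.

### 3.2 Assumptions

**Assumption 1 (Domain and losses).** $\mathcal X_0$ is closed and convex, with diameter at most $D$. Each $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le G$.

**Assumption 2 (Constraint regularity).** Each $g_t$ is convex and differentiable, and $\|\nabla g_t(x)-\nabla g_t(y)\|\le H\|x-y\|^\nu$ on $\mathcal X_0$, where $\nu\in[0,1]$. We call the case $\nu=1$ *smooth*.

**Assumption 3 (Feasibility).** An admissible sequence exists.

**Assumption 4 (Loss predictions).** Each $\nabla\hat f_t$ is $\hat L$-Lipschitz and has norm at most $G$.

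Assumption 2 concerns $g_t$, so $g_t^+$ may have a kink. By rescaling, we take $D=G=H=1$ throughout. Regret is then measured in units of $GD$, violation in units of $HD^{1+\nu}$, and path length in units of $D$.

For a regret level $R$, put
$$\omega=1+P,\qquad \bar T=T/\omega,\qquad \bar R=R/\omega,\qquad \rho=\tfrac{1+3\nu}2 .$$
With $\log_+=\max\{0,\log\}$ and $1/0=\infty$, define for $1\le R\le T$
$$V_{\rm known}(T,R)=T^{\frac{1-\nu}2}\Big(\log\frac{eT}R\Big)^{\frac{1+\nu}2},\qquad
V_{\rm fixed}(T,R)=T^{\frac{1-\nu}2}\,\Lambda(T,R)^{\frac{1+\nu}2}\min\Big\{1,\frac T{R^2}\Big\}^{\nu},$$
where
$$\Lambda(T,R)=\min\Big\{\log\frac{eT}R,\ \log_+\frac{\sqrt T}R+\frac1\nu\Big\}.$$
We show that the optimal violation is of order $k^{-\rho}\,\omega\,V(\bar T,\bar R)$, with $V$ the function for the setting at hand. Multiplying $R$ by a constant changes either function by at most a constant factor.

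## 4 Lower Bound for Optimistic COCO

The losses announce new profitable directions one at a time. Moving along such a direction is feasible only together with a correction that takes many queries to find, so a learner with small regret must move before it knows the correction. We repeat this over phases in which the losses double. Gains from earlier phases then do little to offset inaction in the current one.

**Time structure.** Let $W=\lfloor\omega\rfloor$, and take positive integers $J,N,n$ with
$$\frac{\bar T}{2J}\le Nn\le\frac{\bar T}J.\tag{1}$$
There are $J$ *phases*, each made of $W$ *groups*. A group has $N$ *blocks*, and a block has $n$ rounds. A phase thus lasts $T'=WNn$ rounds, and $T/4\le JT'\le T$.

**Hidden vectors.** Let $\kappa=256k$. Block $b$ owns a direction $\mathbf e_b$ and $\kappa n$ further vectors, arranged in *chains* $\mathbf v_{c,1},\dots,\mathbf v_{c,m}$. Each chain $c$ has a *period* of $m/\kappa$ rounds:

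- In the fixed setting, a block has one chain, of length $m=\kappa n$, and its period is the block.
- In the known setting, each round has its own chain, of length $m=\kappa$, and its period is that round.

Each direction and each chain vector occupies its own $d_0$ coordinates, with independent uniform entries $\pm d_0^{-1/2}$. These hidden vectors are therefore independent and orthonormal. The value of $d_0$ is set in Appendix A.

**Constraints and losses.** Let $\mathcal X_0$ be the ball of radius $1/2$ about the origin, and set
$$\theta=(\kappa n)^{-1/2},\qquad r=(8N)^{-1/2},\qquad \mu=\frac{\theta r}{36m}.$$
A chain $c$ of block $b$ contributes the affine *pieces*
$$\theta\big(\langle\mathbf e_b,x\rangle-r\big)\qquad\text{and}\qquad \theta\langle\mathbf e_b,x\rangle-\langle\mathbf v_{c,i},x\rangle-6i\mu\quad(1\le i\le m).$$
We call the first one the *cap*. Let $h_t$ be the maximum of $0$ and the pieces of all chains in the fixed setting, and of $0$ and the pieces of the chain of round $t$ in the known setting. Define
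$$g_t(x)=\frac{\mu^\nu}4\min_{y\in\mathbb R^d}\Big\{h_t(y)+\frac{\|x-y\|^2}{2\mu}\Big\}.$$
In block $b$ of phase $j$, the loss is $f_t(x)=-2^{j-J}\langle\mathbf e_b,x\rangle$. After the last phase, $f_t=0$, and in the known setting also $g_t=0$. All predictions are exact.

**Lemma 1 (Progress costs violation).** *Each $g_t$ satisfies Assumption 2, is nonnegative, and vanishes wherever all pieces are nonpositive. Moreover, for every $k$-query learner there is a random set $\mathcal B$ of rounds, with $\mathbb E|\mathcal B|\le JT'/16$, such that in every round $t$ of every block $b$,*
$$\langle\mathbf e_b,x_t\rangle\le\frac r4+\xi_t,\qquad \xi_t:=\frac{4\,g_t(x_t)}{\mu^\nu\theta}+r\,\mathbb 1\{t\in\mathcal B\}.$$

The proof is in Appendix A.

**Theorem 2 (Lower bound).** *In either setting, suppose that:*

*a. $\omega\le R\le T/64$.*

*b. $\mathcal X_0$ is the ball of radius $1/2$ in dimension $d\ge C_0(kT)^4\log(kT)$, for a universal constant $C_0$.*

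*c. A possibly randomized $k$-query learner has expected regret at most $R$ on every instance with linear losses and exact predictions.*

*Then there is such an instance, chosen before play and with $g_t\ge g_t(0)=0$, on which*
$$\mathbb E[\mathrm{CCV}_T]\gtrsim k^{-\rho}\,\omega\,V(\bar T,\bar R).$$

*Proof.* To each group, attach the point
$$u=r\sum_{b\text{ in the group}}\Big(\mathbf e_b+\theta\sum_{c\text{ in }b}\ \sum_{i=1}^m\mathbf v_{c,i}\Big).$$
It has $\|u\|^2=2Nr^2=1/4$, and every piece is nonpositive at $u$. Hence $u\in\mathcal X_0$ and $g_t(u)=0$ for all $t$.

Fix a phase $j$, and consider the instance in which all losses and predictions after phase $j$ are replaced by zero. The learner behaves identically on the two instances through phase $j$. Let the comparator use the point of the current group during phase $j$, and not move at other times. Its path length is at most $W-1\le P$. Its loss is zero outside phase $j$ and totals $-2^{j-J}rT'$ within it.

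Let $Z_i\ge0$ be the expectation of $\sum\xi_t$ over phase $i$. Average hypothesis (c) over the hidden vectors and apply Lemma 1:
$$R\ge2^{j-J}rT'-\sum_{i\le j}2^{i-J}\Big(\frac{rT'}4+Z_i\Big)\ge2^{j-J}\Big(\frac{rT'}2-\sum_{i\le j}2^{i-j}Z_i\Big).$$
Suppose that the parameters satisfy
$$R\le2^{1-J}\,rT'/4.\tag{2}$$
Then $\sum_{i\le j}2^{i-j}Z_i\ge rT'/4$ for every $j$. Summing over $j$ gives $\sum_iZ_i\ge rJT'/8$. The indicator terms account for at most $rJT'/16$ of this sum. On the untruncated instance, therefore,
$$\mathbb E[\mathrm{CCV}_T]\ge\frac{\mu^\nu\theta rJT'}{64}\ge\frac{T(\theta r)^{1+\nu}}{256\,(36m)^\nu}\gtrsim m^{-\nu}k^{-\frac{1+\nu}2}\,\omega\,\bar T^{\frac{1-\nu}2}J^{\frac{1+\nu}2}.\tag{3}$$
The last step uses $\theta r=(8\kappa Nn)^{-1/2}$ and (1).

Appendix B chooses $J,N,n$ so that (1) and (2) hold and (3) has the claimed order. Some realization of the hidden vectors attains at least the average. ∎

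**Remark.** Write $\mathcal E_T(g^+)$ for the prediction error of $\nabla g_t^+$ and $\hat L^{g^+}$ for the Lipschitz constant of its predictor. The static violation bound of Lekeufack and Jordan is $O\big((\sqrt{\mathcal E_T(g^+)}\vee\hat L^{g^+})\log T\big)$. In our smooth instances $g_t^+=g_t$, so their bound applies with $\mathcal E_T(g^+)=0$ and $\hat L^{g^+}=1$. Theorem 2 shows that its term $\hat L^{g^+}\log T$ cannot be improved by any learner with their regret guarantee and $O(T)$ queries.

## 5 Matching Algorithms

Both algorithms use the following routine, which takes a proximal step while cutting with linearizations of the constraint.

> **Algorithm 1:** $\mathrm{Cut}(w,p,g,m)$
>
> Set $z_0=\bar x_0=w$, $\ a_i=\frac{2i}{m(m+1)}$, $\ A_i=a_1+\dots+a_i$, $\ A_0=0$ and $\alpha_i=\frac2{i+1}$. For $i=1,\dots,m$:
>
> 1. Query $g$ at $y_i=(1-\alpha_i)\bar x_{i-1}+\alpha_iz_{i-1}$.
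> 2. Let $\mathcal C_i=\{y\in\mathcal X_0:\ g(y_i)+\langle\nabla g(y_i),y-y_i\rangle\le0\}$.
> 3. Let $z_i=\Pi_{\mathcal C_i}\Big(\frac{(1+A_{i-1})z_{i-1}+a_i(w-p)}{1+A_i}\Big)$ and $\bar x_i=(1-\alpha_i)\bar x_{i-1}+\alpha_iz_i$.
>
> Return $x=\bar x_m$, $\ z=z_m$ and $S=\sum_i\|z_i-z_{i-1}\|^2$.

For $m=1$, the routine just projects $w-p/2$ onto $\mathcal X_0$ intersected with one half-space. This has a closed form when $\mathcal X_0$ is a ball.

**Lemma 3 (One step).** *Let $w,u\in\mathcal X_0$ with $g(u)\le0$, let $\|p\|\le1$, and let $(x,z,S)=\mathrm{Cut}(w,p,g,m)$. For any $q\in\mathbb R^d$, put $w_+=\Pi_{\mathcal X_0}\big((w+2z-q)/3\big)$. Then $S\le4$, and*
$$g^+(x)\le4\,m^{-\rho}S^{\frac{1+\nu}2},\tag{4}$$
$$\langle p+q,x-u\rangle+\tfrac12S\le\tfrac32\big(\|w-u\|^2-\|w_+-u\|^2\big)+\tfrac32\|q\|^2-\tfrac14\|x-w\|^2.\tag{5}$$
*If $p=0$ and $g(w)\le0$, then $S=0$.*

The proof is in Appendix C. The same quantity $S$ bounds the violation in (4) and lowers the regret in (5).

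We sum (5) using the following fact. If $0<\gamma_1\le\dots\le\gamma_\tau$, all points lie in $\mathcal X_0$, and $(u_t)$ has path length at most $P$, then
$$\sum_{t=1}^\tau\gamma_t\big(\|w_t-u_t\|^2-\|w_{t+1}-u_t\|^2\big)\le\gamma_\tau(1+2P)\le2\omega\gamma_\tau.\tag{6}$$
Indeed, $\gamma_t\|w_t-u_t\|^2-\gamma_{t-1}\|w_t-u_{t-1}\|^2\le\gamma_t-\gamma_{t-1}+2\gamma_\tau\|u_t-u_{t-1}\|$.

### 5.1 Known constraints

> **Algorithm 2:** Optimistic COCO with cuts
>
> Choose $w_1\in\mathcal X_0$ and set $\gamma_1=\max\{\bar R,4\hat L\}$. In round $t$:
>
> 1. Let $\hat\ell_t=\nabla\hat f_t(w_t)$ and $(x_t,z_t,S_t)=\mathrm{Cut}(w_t,\hat\ell_t/\gamma_t,g_t,k)$.
> 2. Play $x_t$ and let $\ell_t=\nabla f_t(x_t)$.
> 3. Let $w_{t+1}=\Pi_{\mathcal X_0}\big(\frac13(w_t+2z_t-(\ell_t-\hat\ell_t)/\gamma_t)\big)$.
> 4. Let $\gamma_{t+1}=\gamma_t\big(1+\frac{S_t}{8\omega}\big)+\frac{\varepsilon_t}{\omega\gamma_t}$.

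**Theorem 4 (Known constraints).** *Under Assumptions 1–4, and for $\omega\le R\le T$, Algorithm 2 makes $k$ queries per round and satisfies*
$$\mathrm{Regret}_T\le4R+16\omega\hat L+14\sqrt{\omega\mathcal E_T},\qquad \mathrm{CCV}_T\lesssim k^{-\rho}\,\omega\,V_{\rm known}(\bar T,\bar R).$$

*Proof.* Let $Y_\tau=\sum_{t\le\tau}\varepsilon_t/\gamma_t$. Since $\varepsilon_t\le4$ and $\gamma_t\ge1+Y_{t-1}/\omega$,
$$Y_t^2-Y_{t-1}^2\le\frac{\varepsilon_t}{\gamma_t}(2Y_{t-1}+4)\le4\omega\varepsilon_t .$$
Thus $Y_\tau\le2\sqrt{\omega\mathcal E_\tau}$.

Apply (5) with $u=u_t$ and $q=(\ell_t-\hat\ell_t)/\gamma_t$, and multiply by $\gamma_t$. We have $\|\ell_t-\hat\ell_t\|^2\le2\varepsilon_t+2\hat L^2\|x_t-w_t\|^2$. Because $\gamma_t\ge4\hat L$, the last term of (5) absorbs the part involving $\hat L$. Convexity of $f_t$ and (6) give
$$\mathrm{Regret}_\tau+\tfrac12\sum_{t\le\tau}\gamma_tS_t\le3\omega\gamma_\tau+3Y_\tau .$$
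By step 4, $\frac12\sum_{t\le\tau}\gamma_tS_t=4\omega(\gamma_{\tau+1}-\gamma_1)-4Y_\tau$. Hence, for every $0\le\tau\le T$,
$$\mathrm{Regret}_\tau+\omega\gamma_{\tau+1}\le4\omega\gamma_1+14\sqrt{\omega\mathcal E_\tau}.\tag{7}$$
This proves the regret bound.

Next, $S_t/(8\omega)\le1/2$, and $\log(1+s)\ge s/2$ on $[0,1]$. So step 4 also gives
$$\sum_{t\le\tau}S_t\le16\omega\log(\gamma_{\tau+1}/\gamma_1).\tag{8}$$
Using $\mathrm{Regret}_T\ge-T$, $\mathcal E_T\le4T$ and $\omega\le R\le T$ in (7) yields $\gamma_{T+1}/\gamma_1\le33T/R$. Finally, (4) and Hölder's inequality give
$$\mathrm{CCV}_\tau\le4k^{-\rho}\,T^{\frac{1-\nu}2}\Big(\sum_{t\le\tau}S_t\Big)^{\frac{1+\nu}2}.\tag{9}$$
Take $\tau=T$ and insert (8). ∎

### 5.2 Fixed constraints

Inequality (7) shows that a large $\gamma_t$ leaves room in the regret bound. With a fixed constraint, the learner can use this room to hold its action for several rounds and pool their queries. Odd and even blocks use separate iterates, as in the reduction for delayed feedback of Weinberger and Ordentlich (2002).

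> **Algorithm 3:** Pooled cuts
>
> The input is $\gamma_1\in[\sqrt{\bar T},\bar T]$ and $w_1=w_2\in\mathcal X_0$. Set $n_0=1$. For blocks $b=1,2,\dots$:
>
> 1. Let $(x_b,z_b,S_b)=\mathrm{Cut}(w_b,0,g,kn_{b-1})$.
> 2. Play $x_b$ for $n_b=\lceil\min\{\gamma_b^2/\bar T,\bar T\}\rceil$ rounds, or until time runs out. Let $\ell_b$ be the sum of the observed loss gradients.
> 3. Let $w_{b+2}=\Pi_{\mathcal X_0}\big(\frac13(w_b+2z_b-\ell_b/\gamma_b)\big)$ and $\gamma_{b+1}=\gamma_b\big(1+\frac{S_b}{24\omega}\big)$.

The first call runs in the first round. For $b\ge2$, the point $w_b$ is known before block $b-1$ starts. Call $b$ is spread over the $n_{b-1}$ rounds that end with the first round of block $b$. Each round thus uses at most $k$ queries.

**Theorem 5 (Fixed constraint).** *Suppose that:*

*a. Assumptions 1–4 hold, $g_t=g$ for all $t$, and $\omega\le R\le T$.*

*b. Either $R\le\sqrt{\omega T}$, or the learner is given a feasible point.*

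*Then a deterministic learner with at most $k$ queries per round satisfies*
$$\mathrm{Regret}_T\le12R+16\omega\hat L+14\sqrt{\omega\mathcal E_T},\qquad \mathrm{CCV}_T\lesssim k^{-\rho}\,\omega\,V_{\rm fixed}(\bar T,\bar R).$$

For small $R$, the learner runs Algorithm 2 until $\gamma_t$ reaches $12\sqrt{\bar T}$ and then switches to Algorithm 3. In the smooth static case, each doubling of $\gamma$ before the switch costs $O(1)$ violation. After the switch the blocks lengthen, and these costs decrease geometrically. Appendix D gives the proof.

## 6 Static Regret Guarantees

In this section $P=0$ and the predictions are linear, so that $\hat L=0$. Fix a constant $C\ge26$, on which implied constants may depend, and let $T$ be large. Call a learner *optimistic* if its expected regret is at most $C(1+\mathbb E\sqrt{\mathcal E_T})$ on every instance. *Optimal violation* means the least worst-case expected CCV, where the worst case includes the dimension.

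**Corollary 6 (The conjecture).** *In both settings, the optimal violation of optimistic $k$-query learners is*
$$\Theta\big(k^{-\frac{1+3\nu}2}\,T^{\frac{1-\nu}2}\,(\log T)^{\frac{1+\nu}2}\big).$$

*Proof.* Use Theorem 2 with $R=C$ and Theorem 4 with $R=1$. ∎

Thus the conjectured $O(\log T)$ violation requires, and is attained with,
$$k=\Theta\big((T/\log T)^{\frac{1-\nu}{1+3\nu}}\big)$$
queries per round. This is bounded only when $\nu=1$. For smooth constraints, constant violation takes $\Theta(\sqrt{\log T})$ queries per round.

**Corollary 7 (The price of optimism).** *Let $\nu=k=1$.*

*a. Suppose the learner is promised $\mathcal E_T\le E$, where $1\le E\le T$, and must have expected regret at most $C\sqrt E$. The optimal violation is $\Theta(\log(eT/E))$ in the fixed setting and $\Theta(\log T)$ in the known setting.*

*b. Every optimistic learner has expected violation $\Omega(\log T)$ on some instance with a fixed constraint and $\mathcal E_T\ge T/2$.*

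*Proof.* For (a), use Theorem 2 with $R=C\sqrt E$, and Theorems 4 and 5 with $R=\sqrt E$.

For (b), restrict the learner to the first $\lfloor T/2\rfloor$ rounds, where it is a $3$-query learner. Its expected regret there is at most $C$ under exact predictions, since the instance could continue with exactly predicted zero losses. Theorem 2 forces violation $\Omega(\log T)$ in these rounds. Now continue the instance with zero losses and predictions of norm one. ∎

In particular, a learner that ignores the predictions can have $O(\sqrt T)$ regret and constant violation. A learner that adapts to their quality pays $\Omega(\log T)$, even on some instances where they turn out to be poor.

## 7 Dynamic Regret Guarantees

For fixed or known constraints in the experts setting, Lekeufack and Jordan obtain violation $\tilde O(\sqrt P)$. The next result shows that this dependence does not extend to general smooth constraints. We keep the conventions of Section 6, except that $P\ge0$.

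**Corollary 8 (Dynamic regret).** *Let $\nu=k=1$ and $\omega\le T/(64C)^2$. Suppose the learner is promised $\mathcal E_T\le E$, where $\omega\le E\le T$, and must have expected dynamic regret at most $C\sqrt{\omega E}$. The optimal violation is*
$$\Theta\big(\omega\log(eT/E)\big)\ \text{ in the fixed setting},\qquad \Theta\big(\omega\log(eT/\omega)\big)\ \text{ in the known setting}.$$

*Proof.* Use Theorem 2 with $R=C\sqrt{\omega E}$, and Theorems 4 and 5 with $R=\sqrt{\omega E}$. ∎

The general dynamic guarantee of Lekeufack and Jordan assumes linear constraint predictions. Corollary 8 shows that this assumption cannot be relaxed to smoothness without adding a term linear in $P$, even when the predictions are exact.

## 8 Conclusion

We determined the optimal violation for fixed and for known constraints under first-order access. The conjectured $O(\log T)$ bound is attainable and tight for smooth constraints, and it fails in every weaker Hölder class. For a fixed smooth constraint, the logarithm measures how far below $\sqrt T$ the regret is required to be.

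Our lower bounds use Euclidean geometry, dimension polynomial in $kT$, and constraints with no Slater margin. They do not determine the rates in low dimension or for a given margin. Our dynamic guarantees assume that a bound on the path length is known.

## Appendix A. Proof of Lemma 1

**Smoothing.** Every piece has gradient of norm at most $2$. For a convex $2$-Lipschitz function $h$, let $h^\mu(x)=\min_y\{h(y)+\|x-y\|^2/(2\mu)\}$ be its Moreau envelope. We use these standard facts:

- $h^\mu$ is convex, and $h-2\mu\le h^\mu\le h$.
- The minimizer $y^*$ satisfies $\|x-y^*\|\le2\mu$.
- The gradient $\nabla h^\mu(x)=(x-y^*)/\mu$ is $1/\mu$-Lipschitz.

It follows that
$$\|\nabla h^\mu(x)-\nabla h^\mu(y)\|\le\min\{4,\|x-y\|/\mu\}\le4\mu^{-\nu}\|x-y\|^\nu .$$
So $g_t=\mu^\nu h_t^\mu/4$ satisfies Assumption 2. The other claims about $g_t$ follow from $0\le h_t^\mu\le h_t$.

These facts also imply *locality*. If two convex $2$-Lipschitz functions agree on the closed ball of radius $2\mu$ about $x$, then their envelopes have the same value and gradient at $x$.

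**An idealized run.** Condition on the learner's random seed. Call both queries and plays *probes*. There are at most $2kT$ of them. We define an idealized run in which hidden vectors are *released* as follows:

- $\mathbf e_b$ is released at the start of block $b$.
- For $s\le m$, the vector $\mathbf v_{c,s}$ is released just after the $s$-th probe in the period of $c$ is chosen.
- The remaining vectors of $c$ are released at the end of its period.

Each probe is answered with $h_t$ replaced by $h'$, the maximum of $0$ and those pieces of $h_t$ whose vectors have all been released.

In this run, everything the learner sees is a function of released vectors. This includes the predictions and, in the known setting, the past constraints. Given the history, the unreleased vectors therefore keep their original distribution. For a probe $x$ and a vector $\mathbf v$ that is unreleased when $x$ is chosen, Hoeffding's inequality gives
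$$\Pr\big(|\langle\mathbf v,x\rangle|>\mu\big)\le2e^{-2\mu^2d_0}.$$
Let $\Gamma$ be the event that all these inner products are at most $\mu$ in absolute value. There are $M\le257kT$ hidden vectors. With $d_0=\lceil\mu^{-2}\log(128kTM)\rceil$, a union bound gives $\Pr(\Gamma^c)\le1/32$. Since $\mu^{-2}\lesssim(kT)^3$, the construction uses $Md_0\lesssim(kT)^4\log(kT)$ coordinates.

**The two runs agree on $\Gamma$.** Let $x$ be the $s$-th probe in the period of chain $c$, and let $\|y-x\|\le2\mu$. Every vector that was unreleased when $x$ was chosen has inner product at most $3\mu$ with $y$ in absolute value. The pieces missing from $h'$ are of two kinds.

1. *Pieces of future blocks.* At $y$, a cap is at most $\theta(3\mu-r)\le0$. Any other such piece is at most $3\theta\mu+3\mu-6\mu\le0$.
2. *Pieces $i>s$ of chain $c$.* At $y$, piece $i$ exceeds piece $s$ by at most $6\mu-6(i-s)\mu\le0$, and piece $s$ is present in $h'$.

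Thus $h'=h_t$ on this ball. After the last phase, no piece is missing. By locality and induction over the probes, the true run equals the idealized run on $\Gamma$.

**The inequality.** Call a period *exhausted* if it contains more than $m$ probes of the true run. A period lasts $m/\kappa$ rounds, so exhausted periods cover at most $2kT/\kappa=T/128\le JT'/32$ rounds. Let $\mathcal B$ consist of these rounds on $\Gamma$, and of all the first $JT'$ rounds on $\Gamma^c$. Then $\mathbb E|\mathcal B|\le JT'/16$.

Let $t$ lie in block $b$ and in the period of chain $c$. If $t\notin\mathcal B$, then $\mathbf v_{c,m}$ is unreleased when $x_t$ is chosen. Piece $m$ gives
$$h_t^\mu(x_t)\ge\theta\langle\mathbf e_b,x_t\rangle-\mu-6m\mu-2\mu\ge\theta\big(\langle\mathbf e_b,x_t\rangle-r/4\big).$$
If $t\in\mathcal B$, the cap gives
$$h_t^\mu(x_t)\ge\theta\big(\langle\mathbf e_b,x_t\rangle-r\big)-2\mu\ge\theta\big(\langle\mathbf e_b,x_t\rangle-5r/4\big).$$
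Rearranging proves the lemma. ∎

## Appendix B. Parameters for Theorem 2

By (1) and $W\ge\omega/2$, condition (2) holds whenever
$$32\cdot2^{J-1}\bar R\le\sqrt{n\bar T/J}.\tag{10}$$
In both settings we choose $J$ with $4^{J-1}\le\bar T/(64\bar R)$. We also use $J\le2^{J-1}$. Since $\bar R\ge1$, these imply $J\le\bar T$.

**Known setting.** Take
$$J=1+\Big\lfloor\log_4\frac{\bar T}{64\bar R}\Big\rfloor,\qquad N=1,\qquad n=\lfloor\bar T/J\rfloor .$$
Then (1) holds. So does (10), because $\sqrt{n\bar T/J}\ge\bar T/(2J)\ge32\cdot2^{J-1}\bar R$. Since $m=256k$ and $J\gtrsim\log(e\bar T/\bar R)$, inequality (3) gives the claim.

**Fixed setting.** Take
$$J=1+\Big\lfloor\frac1{\log4}\min\Big\{\log\frac{\bar T}{64\bar R},\ \log_+\frac{\sqrt{\bar T}}{\bar R}+\frac1\nu\Big\}\Big\rfloor,$$
$$n=\Big\lceil\frac{1024\cdot4^{J-1}J\bar R^2}{\bar T}\Big\rceil,\qquad N=\Big\lfloor\frac{\bar T}{Jn}\Big\rfloor .$$
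Condition (10) holds by the choice of $n$. If $n=1$, then $Jn\le\bar T$. Otherwise,
$$Jn\le2048\cdot16^{J-1}\bar R^2/\bar T\le\bar T .$$
Hence $N\ge1$ and (1) holds.

For $\nu>0$, the second entry of the minimum gives $16^{J-1}\le e^{2/\nu}\max\{1,\bar T/\bar R^2\}$. Thus $n\le2048\,e^{2/\nu}\max\{1,\bar R^2/\bar T\}$, and
$$m^{-\nu}=(256kn)^{-\nu}\gtrsim k^{-\nu}\min\{1,\bar T/\bar R^2\}^\nu .$$
This last bound is trivial for $\nu=0$. Since $J\gtrsim\Lambda(\bar T,\bar R)$, inequality (3) gives the claim. ∎

## Appendix C. Proof of Lemma 3

Write $s_i=\|z_i-z_{i-1}\|$. We have $\alpha_i=a_i/A_i$ and $A_m=1$, so $x=\sum_ia_iz_i$. By convexity of $g$, the point $u$ belongs to every $\mathcal C_i$.

**Violation.** Let $\lambda_i$ be the linearization of $g$ at $y_i$, so that $\lambda_i\le g$ and $\lambda_i(z_i)\le0$. Since $\bar x_i-y_i=\alpha_i(z_i-z_{i-1})$, Assumption 2 gives
$$g(\bar x_i)\le\lambda_i(\bar x_i)+(\alpha_is_i)^{1+\nu}\le(1-\alpha_i)\,g(\bar x_{i-1})+(\alpha_is_i)^{1+\nu}.$$
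Multiply by $A_i$ and sum, using $A_i(1-\alpha_i)=A_{i-1}$. This yields $g(x)\le\sum_ia_i\alpha_i^\nu s_i^{1+\nu}$. Now
$$a_i\alpha_i^\nu\le\frac{4\,i^{1-\nu}}{m^2}\le4m^{-1-\nu},\qquad \sum_is_i^{1+\nu}\le m^{\frac{1-\nu}2}S^{\frac{1+\nu}2},$$
which proves (4).

**Regret.** Let $\varphi(y)=\langle p,y\rangle+\frac12\|y-w\|^2$. The point $z_i$ minimizes the $(1+A_i)$-strongly convex function $a_i\varphi(y)+\frac{1+A_{i-1}}2\|y-z_{i-1}\|^2$ over $\mathcal C_i$. Therefore
$$a_i\big(\varphi(z_i)-\varphi(u)\big)+\tfrac12s_i^2\le\tfrac{1+A_{i-1}}2\|u-z_{i-1}\|^2-\tfrac{1+A_i}2\|u-z_i\|^2 .$$
Summing and using convexity of $\varphi$, we get
$$\langle p,x-u\rangle+\tfrac12\|x-w\|^2+\tfrac12S\le\|u-w\|^2-\|u-z\|^2.\tag{11}$$
This gives $S\le4$. If $p=0$ and $g(w)\le0$, taking $u=w$ gives $S=0$.

The point $w_+$ minimizes the $3$-strongly convex function $\langle q,y\rangle+\|y-z\|^2+\frac12\|y-w\|^2$ over $\mathcal X_0$. Hence
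$$\langle q,w_+-u\rangle+\tfrac12\|w_+-w\|^2\le\|u-z\|^2+\tfrac12\|u-w\|^2-\tfrac32\|u-w_+\|^2 .$$
Young's inequality, applied to $x-w$ and $w-w_+$, gives
$$\langle q,x-w_+\rangle\le\tfrac32\|q\|^2+\tfrac14\|x-w\|^2+\tfrac12\|w_+-w\|^2 .$$
Adding these two inequalities to (11) proves (5). ∎

## Appendix D. Proof of Theorem 5

We first analyze Algorithm 3 on at most $T$ rounds, assuming that $\gamma_1=\sqrt{\bar T}$ or $g(w_1)\le0$. Let $B$ be the number of blocks, and let $n_b'\le n_b$ be the number of rounds played in block $b$. Both entries of the minimum defining $n_b$ are at least one, so
$$n_b\le2\min\{\gamma_b^2/\bar T,\bar T\}\le2\gamma_b .$$

**Regret of Algorithm 3.** Apply (5) to block $b$ with $p=0$, $q=\ell_b/\gamma_b$, and $u$ equal to the comparator in the block's first round. Multiply by $\gamma_b$ and sum over blocks. There are three contributions.

- Freezing the comparator within blocks costs at most $P\max_bn_b\le2\omega\gamma_B$.
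- The distance terms sum to at most $6\omega\gamma_B$, by (6) applied separately to odd and even blocks.
- The gradient terms sum to at most $\frac32\sum_bn_b'n_b/\gamma_b\le3\gamma_BT/\bar T=3\omega\gamma_B$.

Thus $\mathrm{Regret}+\frac12\sum_b\gamma_bS_b\le11\omega\gamma_B$. By step 3, $\frac12\sum_b\gamma_bS_b=12\omega(\gamma_{B+1}-\gamma_1)$. Consequently,
$$\mathrm{Regret}+\omega\gamma_{B+1}\le12\omega\gamma_1.\tag{12}$$
Since the regret is at least $-T$, we also get $\gamma_{B+1}\le13\bar T$.

**Violation of Algorithm 3.** The last bound implies $n_b\ge\gamma_b^2/(169\bar T)$. Also, $S_b\le4$ implies $\gamma_{b+1}\le\frac76\gamma_b$. So for $b\ge2$,
$$n_{b-1}\gtrsim\gamma_b^2/\bar T\gtrsim n_b' .$$
For $b=1$, either this holds because $\gamma_1^2=\bar T$, or $S_1=0$ by Lemma 3. By (4), block $b$ therefore contributes violation
$$\lesssim k^{-\rho}\,(n_b')^{\frac{1-\nu}2}\,(\bar T/\gamma_b^2)^\nu\,S_b^{\frac{1+\nu}2}.$$
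Hölder's inequality and $4\nu/(1+\nu)\ge\nu$ now give
$$\mathrm{CCV}\lesssim k^{-\rho}\,T^{\frac{1-\nu}2}\Big(\frac{\bar T}{\gamma_1^2}\Big)^\nu\Big(\sum_bS_b\Big(\frac{\gamma_1}{\gamma_b}\Big)^\nu\Big)^{\frac{1+\nu}2}.$$
We have $S_b=24\omega(\gamma_{b+1}-\gamma_b)/\gamma_b$ and $\gamma_{b+1}\le\frac76\gamma_b$, so
$$\sum_bS_b\Big(\frac{\gamma_1}{\gamma_b}\Big)^\nu\lesssim\omega\int_{\gamma_1}^{13\bar T}\Big(\frac{\gamma_1}\gamma\Big)^\nu\frac{d\gamma}\gamma\le\omega\min\Big\{\frac1\nu,\ \log\frac{13\bar T}{\gamma_1}\Big\}.$$
We conclude that
$$\mathrm{CCV}\lesssim k^{-\rho}\,\omega\,V_{\rm fixed}(\bar T,\gamma_1).\tag{13}$$

**The case $\bar R\ge\sqrt{\bar T}$.** Run Algorithm 3 with $\gamma_1=\bar R$, starting from the given feasible point if $\bar R>\sqrt{\bar T}$. The theorem follows from (12) and (13).

**The case $\bar R<\sqrt{\bar T}$.** Run Algorithm 2 for $\tau$ rounds, where $\tau\ge0$ is the first index with $\gamma_{\tau+1}\ge12\sqrt{\bar T}$. Set $\tau=T$ if there is no such index. On any remaining rounds, run Algorithm 3 with initial parameter $\sqrt{\bar T}$.

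By (12), the second stage has regret at most $12\omega\sqrt{\bar T}$. This is absorbed by the term $\omega\gamma_{\tau+1}$ in (7), so the regret bound of Theorem 4 still holds.

If $\tau\ge1$, then $\gamma_\tau<12\sqrt{\bar T}$. Applying (8) at time $\tau-1$ and using $S_\tau\le4$,
$$\sum_{t\le\tau}S_t\le4+16\omega\log\frac{12\sqrt{\bar T}}{\bar R}\lesssim\omega\,\Lambda(\bar T,\bar R).$$
By (9), the first stage has violation $\lesssim k^{-\rho}\,\omega\,V_{\rm fixed}(\bar T,\bar R)$. By (13), so does the second stage, since $V_{\rm fixed}(\bar T,\sqrt{\bar T})\le V_{\rm fixed}(\bar T,\bar R)$. ∎
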